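# Optimal Difference of Submodular Minimization via Surrogate Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global guarantees for minimizing a difference of submodular (DS) functions have been obtained one special case at a time. We characterize the best possible guarantee, up to an arbitrarily small additive error, for every strictly feasible class of bounded instances defined by linear inequalities on values, marginal gains and second differences. One projected gradient scheme attains all of these guarantees in polynomial time, and every stronger guarantee requires exponentially many value queries. No complexity assumption is needed. As an application, we obtain the exact approximation constant in terms of the curvatures of the two functions. We also show that any solution can be improved in polynomial time to an exact Clarke stationary point of the Lovász extension, for an arbitrary set function.

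## 1. Introduction

Let $G$ and $H$ be submodular functions on $V=\{1,\dots,d\}$, given by value oracles. The DS minimization problem is

$$\min_{X\subseteq V}\ F(X):=G(X)-H(X). \tag{1}$$

Its standard algorithms are descent methods (Narasimhan & Bilmes, 2005; Iyer & Bilmes, 2012). El Halabi, Orfanides & Hoheisel (2023) placed them within difference of convex (DC) programming. They showed that variants of the DC algorithm (DCA) reach approximate critical points and approximate local minima, in a number of iterations polynomial in the inverse accuracy.

Local optimality says little about the value of a solution, and Problem (1) admits no efficient multiplicative approximation (Iyer & Bilmes, 2012). Global guarantees therefore take a form such as

$$F(X)\le G(O)-\alpha H(O)+\epsilon\qquad\text{for all }O\subseteq V.$$

For non-decreasing functions with curvatures $c_G$ and $c_H$, three values of $\alpha$ are known. Sviridenko et al. (2017) obtain $1-c_H/e$ when $G$ is modular. Perrault et al. (2021) obtain $1-e^{c_G-1}$. El Halabi & Jegelka (2020) obtain $1-c_H$, and El Halabi et al. (2023) show that DCA matches this value. These results use different algorithms. They do not say what is achievable between their regimes, or under other assumptions.

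We answer this question for a broad family of assumptions at once. Our contributions are as follows.

- We give a necessary and sufficient condition for a guarantee to be achievable on a class of instances (Theorem 4.2). It is an inequality about smooth functions that we call *templates*.
- We give one algorithmic scheme that attains every achievable guarantee with error $\epsilon$. It uses $\mathrm{poly}(d,1/\epsilon)$ queries and $(d/\epsilon)^{O(1/\epsilon)}$ time. Allowing $2^{o(d)}$ queries and unlimited computation gives no better guarantee.
- We compute the optimal $\alpha$ for each pair of curvatures in $(0,1)$. The value $1-c_H$ is optimal exactly when $c_G\ge c_H$. We also show that no $\alpha>0$ is achievable for signed modular $G$ and non-negative, non-monotone $H$.
- We show that exact Clarke stationarity, and hence exact DC criticality, can be reached in polynomial time without increasing $F$.

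Additive errors are measured relative to the range of the functions. Our characterization therefore does not address factors $\alpha$ that vanish as $d$ grows, such as those studied by Svitkina & Fleischer (2011).

### 1.1. Additional related work

Our lower bound uses the symmetry gap method of Feige et al. (2011) and Vondrák (2013), including Vondrák's smoothing argument. The new direction is the converse: obstructions of this kind are the only ones.

Raghavendra (2008) proved a matching algorithm and hardness theorem for constraint satisfaction under the Unique Games Conjecture. Ene et al. (2013) identified symmetry gaps with integrality gaps for multiway partitioning problems. Chen et al. (2027) recently characterized the exact threshold for non-negative submodular maximization under down-closed constraints. Here the class of functions varies, and one submodular function is minimized while another is maximized.

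Our algorithm draws on non-oblivious local search (Filmus & Ward, 2014), performance estimation (Drori & Teboulle, 2014), calibrated forecasting (Foster & Vohra, 1998) and online gradient descent (Zinkevich, 2003).

Concerning stationarity, Byrnes (2015) showed that the submodular-supermodular procedure, a special case of DCA, can take exponentially many steps. Orfanides et al. (2025) extended the approximate guarantees of DCA to other domains. Tian & So (2025) proved hardness of testing stationarity for piecewise affine functions.

## 2. Preliminaries

**Notation.** We write $|\cdot|$ for the maximum norm on $\mathbb R^m$, $\|\cdot\|$ for the Euclidean norm, and $\mathbf 1_X$ for the indicator vector of $X$.

An *instance* is a function $\mathbf G=(G_1,\dots,G_m):2^V\to\mathbb R^m$, with $G=G_1$ and $H=G_2$. Any further components serve to express assumptions on $G$ and $H$. A query returns the vector $\mathbf G(X)$. The *differences* of $\mathbf G$ of orders $0$, $1$ and $2$ are

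$$\mathbf G(X),\qquad \mathbf G(i\mid X):=\mathbf G(X\cup\{i\})-\mathbf G(X),\qquad \mathbf G(i\mid X\cup\{j\})-\mathbf G(i\mid X),$$

for distinct $i,j\notin X$. A component is submodular if its second differences are non-positive, modular if they vanish, and normalized if it vanishes at $\emptyset$.

For $x\in[0,1]^d$, the random set $R(x)$ contains each $i$ independently with probability $x_i$. The multilinear extension is $\bar{\mathbf G}(x)=\mathbb E\,\mathbf G(R(x))$.

**Classes of instances.**

**Definition 2.1.** A *local class* $\mathcal C$ is specified by $m\ge2$, index sets $I_{\rm mod},I_{\rm nor}\subseteq\{1,\dots,m\}$, and finite families $\mathcal A_0,\mathcal A_1,\mathcal A_2$ of rational affine maps $\mathbb R^m\to\mathbb R$. The maps in $\mathcal A_1$ and $\mathcal A_2$ are linear. The class consists of all instances, on all finite ground sets, such that:

- $G_j$ is modular for $j\in I_{\rm mod}$ and normalized for $j\in I_{\rm nor}$;
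- $A(D)\le0$ for every $A\in\mathcal A_r$ and every difference $D$ of order $r$.

We require that $\mathcal A_0$ include the bounds $-1\le G_j\le1$, and we scale each $A$ so that its linear part has $\ell_1$-norm at most $1$.

We also require *strict feasibility*. This means that there are a rational $\delta\in(0,1]$ and a $C^2$ curve $\psi:[0,1]\to\mathbb R^m$, with $\psi_j$ affine for $j\in I_{\rm mod}$ and $\psi_j(0)=0$ for $j\in I_{\rm nor}$, such that

$$A(\psi^{(r)}(t))\le-\delta\qquad\text{for all }r\in\{0,1,2\},\ A\in\mathcal A_r,\ t\in[0,1]. \tag{2}$$

The class is fixed throughout, and implicit constants may depend on it. Non-negativity, monotonicity and submodularity are inequalities of orders $0$, $1$ and $2$, respectively. A class may also compare the marginal gains or second differences of $G$ with those of $H$.

**Example 2.2.** A normalized non-decreasing submodular function has curvature at most $c\in(0,1)$ if $G(i\mid X)\ge(1-c)G(\{i\})$ whenever $i\notin X$. Equivalently, some normalized modular function $\ell$ satisfies

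$$(1-c)\,\ell(i\mid X)\le G(i\mid X)\le\ell(i\mid X). \tag{3}$$

One can take $\ell(X)=\sum_{i\in X}G(\{i\})$. We include $\ell$ as a further component and rescale the instance into $[-1,1]^m$. The curves $\psi_\ell(t)=t/2$ and $\psi_G(t)=t/2-c(t+t^2)/8$ witness strict feasibility.

A *guarantee* is a Lipschitz function $\Psi:[-1,1]^m\to\mathbb R$. An algorithm *attains $\Psi$ with error $\epsilon$* if, on every instance in $\mathcal C$, its output $\hat X$ satisfies

$$\mathbb E\,F(\hat X)\le\min_{O\subseteq V}\Psi(\mathbf G(O))+\epsilon.$$

**Templates.** A $C^2$ map $\varphi:[0,1]^n\to\mathbb R^m$ is *$\eta$-admissible* if:

- $\varphi_j$ is affine for $j\in I_{\rm mod}$, and $\varphi_j(0)=0$ for $j\in I_{\rm nor}$;
- $A(\partial\varphi(\xi))\le\eta$ for all $\xi$, all $A\in\mathcal A_r$ and all partial derivatives $\partial$ of order $r\le2$, including repeated ones.

It is *admissible* if this holds with $\eta=0$.

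We use maps $\varphi(u,v)$ of two arguments $u,v\in[0,1]^k$. Write $\varphi^\circ(z)=\varphi(z,z)$ for the restriction to the diagonal. Given $\pi\in(0,1)^k$, the *imbalance* of $\varphi$ is

$$e^\varphi_a(z):=(1-\pi_a)\,\partial_{u_a}\varphi(z,z)-\pi_a\,\partial_{v_a}\varphi(z,z)\in\mathbb R^m,\qquad a=1,\dots,k.$$

Thus $e_a^\varphi(z)=0$ if and only if $\partial_{u_a}\varphi(z,z)=\pi_a\,\partial_a\varphi^\circ(z)$.

**Definition 2.3.** A *template* consists of $k\ge1$, a rational $\pi\in(0,1)^k$, and an admissible map $\varphi$ on $[0,1]^{2k}$ whose imbalance vanishes identically. Its *hidden value* and *visible value* are

$$\operatorname{hid}(\varphi)=\varphi(\mathbf 1,0),\qquad \operatorname{vis}(\varphi)=\min_{z\in[0,1]^k}\big(\varphi_1^\circ(z)-\varphi_2^\circ(z)\big).$$

To interpret this, divide a large ground set into $k$ blocks, and let a hidden set occupy a fraction $\pi_a$ of block $a$. A query contains a fraction $u_a$ of the hidden elements of that block and a fraction $v_a$ of the others. A query chosen without knowledge of the hidden set has $u\approx v$. At such a query, zero imbalance means that hidden and other elements have the same marginal gains.

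## 3. DS Minimization via Surrogate Gradients

The algorithm maintains a fractional guess $p\in[0,1]^d$ of an unknown good set. It groups the elements by their value of $p_i$, and samples sets whose inclusion probabilities are constant on each group. It then updates $p$ using a signed combination of marginal gains. The coefficients of this combination come from a linear program that searches for the worst template.

**The linear program.** Fix an integer $k\ge2$ and put

$$\pi_a=\frac a{k+1},\quad B=2d^2,\quad \eta=\frac{\delta}{12k^6B^2},\quad \Lambda=\frac4\eta,\quad M=\Big\lceil\frac{2kB^3}\eta\Big\rceil,\quad \Gamma=\Big\{0,\frac1M,\dots,1\Big\}.$$

For a target $\tau\in[-1,1]^m$, let $\mathcal K_\tau$ be the set of polynomial maps $\varphi(u,v)$ of total degree at most $d$ that satisfy:

- the equality conditions of admissibility;
- the inequalities of admissibility, with right side $0$, at all points of $\Gamma^{2k}$;
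- $|\varphi(\mathbf 1,0)-\tau|\le3/k$.

This is a polyhedron in the coefficients of $\varphi$, and it is bounded by Lemma A.2.

Let $\mu$ range over probability vectors on $\Gamma^k$. Let $c=(c_{z,a,j})$ range over real vectors with $\|c\|_1\le\Lambda$, indexed by $z\in\Gamma^k$, $a\le k$ and $j\le m$. Define

$$\mathcal L(\varphi;\mu,c)=\sum_z\mu_z\big(\varphi_1^\circ(z)-\varphi_2^\circ(z)\big)-\sum_{z,a,j}c_{z,a,j}\,e^\varphi_{a,j}(z).$$

If $\mathcal K_\tau\ne\emptyset$, linear programming duality gives

$$\nu(\tau):=\max_{\varphi\in\mathcal K_\tau}\min_{\mu,c}\mathcal L(\varphi;\mu,c)=\min_{\mu,c}\max_{\varphi\in\mathcal K_\tau}\mathcal L(\varphi;\mu,c). \tag{4}$$

**The surrogate gradient.** Given $p$, assign to element $i$ the label $a(i)=\min\{k,\lfloor kp_i\rfloor+1\}$. For $z\in[0,1]^k$, define $x_p(z)_i=z_{a(i)}$. With $(\mu,c)$ a minimizer on the right of (4), set

$$\Phi_i(p)=\frac k{k+1}\sum_{z,j}c_{z,a(i),j}\,\partial_i\bar G_j(x_p(z)).$$

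To estimate $\Phi(p)$ without bias, draw $(z,a,j)$ with probability $|c_{z,a,j}|/\|c\|_1$, draw $R=R(x_p(z))$, and put

$$\hat\Phi_i(p)=\frac k{k+1}\,\|c\|_1\operatorname{sign}(c_{z,a,j})\,\mathbf 1[a(i)=a]\;G_j(i\mid R\setminus\{i\}).$$

If $c=0$, put $\hat\Phi=0$. In both cases $\|\hat\Phi\|^2\le4\Lambda^2d$.

**Algorithm 1** (Surrogate gradient method)

1. Set $T=\lceil4k^2\Lambda^2d^2\rceil$ and $\gamma=1/(4k\Lambda^2d)$.
2. For each $\tau\in\{-1,-1+1/k,\dots,1\}^m$ with $\mathcal K_\tau\ne\emptyset$, compute $(\mu,c)$, set $p=0$, and repeat the following $T$ times.
   - Draw $z\sim\mu$ and record a sample of $R(x_p(z))$.
   - Replace $p$ by the projection of $p+\gamma\hat\Phi(p)$ onto $[0,1]^d$.
3. Return the recorded set $\hat X$ with the smallest value of $F$.

**Computational complexity.** There are $(2k+1)^m$ targets, and each iteration uses $O(d)$ queries. The total number of queries is therefore $\mathrm{poly}(d,k)$. The linear programs have size $(dk)^{O(k)}$, and so does the running time, up to a polynomial factor in the encoding length of the oracle values. These programs depend on $\mathcal C$, $d$ and $k$, but not on the instance.

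**Theoretical guarantees.**

**Theorem 3.1.** *For every $\mathbf G\in\mathcal C$ and every $O\subseteq V$, there is a template $\varphi$ such that the output of Algorithm 1 satisfies*

$$|\operatorname{hid}(\varphi)-\mathbf G(O)|\le\frac7k\qquad\text{and}\qquad \mathbb E\,F(\hat X)\le\operatorname{vis}(\varphi)+\frac6k.$$

*Proof sketch.* From $\mathbf G$, $O$ and $p$ we build a member of $\mathcal K_\tau$ whose imbalance is a linear function of $\mathbf 1_O-p$. Inserting it into (4) bounds the expected value of a recorded set by $\nu(\tau)+\langle\Phi(p),\mathbf 1_O-p\rangle$. The gradient steps make the second term small on average. Finally, a maximizer in (4) can be repaired into a template. The full proof is in Appendix A. ∎

One step of the proof is needed specifically because $G$ is being minimized. Rounding $p$ to $k$ labels creates an imbalance. We cannot absorb it by adding noise to $O$, since slight noise can increase a submodular cost by its entire range. We instead leave $O$ unchanged, and cancel the imbalance with a second copy of the instance that has weight $1/(k+1)$.

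## 4. Optimality

**Theorem 4.1.** *Let $\varphi$ be a template and $\epsilon\in(0,1)$. There is $b>0$ such that, for infinitely many $d$, some distribution on instances in $\mathcal C$ with $d$ elements has the following properties.*

*a) Every instance has a set $O$ with $|\mathbf G(O)-\operatorname{hid}(\varphi)|\le\epsilon$.*

*b) Every randomized algorithm making at most $e^{bd}$ queries returns a set with $F(\hat X)\ge\operatorname{vis}(\varphi)-\epsilon$, with probability at least $1-e^{-bd}$.*

*Proof sketch.* Vondrák's smoothing makes $\varphi$ independent of the hidden set near the diagonal. It needs only zero imbalance, and the violations it introduces are removed using (2). See Appendix B. ∎

The two theorems combine to give our main result.

**Theorem 4.2.** *For every local class $\mathcal C$ and every guarantee $\Psi$, the following are equivalent.*

*a) Every template satisfies $\operatorname{vis}(\varphi)\le\Psi(\operatorname{hid}(\varphi))$.*

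*b) For every $\epsilon\in(0,1)$, Algorithm 1 with some $k=O(1/\epsilon)$ attains $\Psi$ with error $\epsilon$.*

*c) For every $\epsilon\in(0,1)$, some algorithm with $2^{o(d)}$ queries and unlimited computation attains $\Psi$ with error $\epsilon$.*

*Proof.* Let $L$ be the Lipschitz constant of $\Psi$ in the maximum norm. If (a) holds, Theorem 3.1 gives $\mathbb EF(\hat X)\le\Psi(\mathbf G(O))+(7L+6)/k$ for every $O$. This proves (b), and (b) implies (c).

If (c) holds, run the algorithm on the distribution of Theorem 4.1 and let $d\to\infty$. Since $F$ is bounded, we obtain $\operatorname{vis}(\varphi)-\epsilon\le\Psi(\operatorname{hid}(\varphi))+(L+1)\epsilon$. Letting $\epsilon\to0$ proves (a). ∎

We call $\Psi$ *achievable* when these conditions hold. Algorithm 1 does not take $\Psi$ as input, so one run competes with all achievable guarantees, including nonlinear ones.

**Remark 4.3.** The restriction to orders at most two matters. Functions whose third differences vanish are determined by $O(d^2)$ queries. They include Max-Cut, which is NP-hard to approximate arbitrarily well (Håstad, 2001). For that class, (c) does not imply a polynomial-time algorithm unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

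## 5. Special Cases

Theorem 4.2 reduces both algorithm design and hardness to inequalities about templates. We use it to settle the case of two curvatures.

**Corollary 5.1.** *Let $c_G,c_H\in(0,1)$ be rational. Consider normalized non-decreasing submodular functions $G$ and $H$ with curvatures at most $c_G$ and $c_H$. The guarantee $G(O)-\alpha H(O)$ is achievable if and only if*

$$\alpha\le\alpha^\star:=\max_{0\le t\le1-c_G}\left[c_H(1-e^{-t})+(1-c_H)\Big(1-\frac{c_G\,t}{1-c_G}\Big)\right]. \tag{5}$$

*Proof sketch.* For sufficiency, we combine threshold rounding with independent sampling. Templates with one block prove necessity. See Appendix C.1. ∎

The constant $\alpha^\star$ tends to $1-c_H/e$ as $c_G\to0$, and to $1-e^{c_G-1}$ as $c_H\to1$. The second limit shows that the constant of Perrault et al. (2021) is optimal when the curvature of $H$ is unrestricted.

The bracket in (5) is concave in $t$, and its derivative at $0$ is positive exactly when $c_G<c_H$. Hence the guarantee $1-c_H$ known for DCA is optimal exactly when $c_G\ge c_H$. For $(c_G,c_H)=(0.5,0.6)$, the two applicable earlier bounds are $0.4$ and $0.393\ldots$, while $\alpha^\star=0.437\ldots$

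Next, let $G$ be modular with weights of both signs, and let $H$ be non-negative but not necessarily monotone. This case was studied by Bodek & Feldman (2022) and Qi (2022). To our knowledge, earlier hardness results left a positive $\alpha$ possible when the modular term is matched exactly.

**Corollary 5.2.** *Let $\alpha\ge0$ and $\beta\in[0,1]$. Suppose that $\beta G(O)-\alpha H(O)$ is achievable for normalized modular $G$ and non-negative submodular $H$. Then*

$$\alpha(L+1)\le8+2^{L+2}(1-\beta)\qquad\text{for every integer }L\ge1.$$

*In particular, $\beta=1$ forces $\alpha=0$.*

The proof is in Appendix C.2.

## 6. Exact Stationarity

Any descent method started from the output of Algorithm 1 preserves its guarantee. We now show that an exact critical point can be reached in polynomial time.

For a permutation $\sigma$ of $V$, let $y_F^\sigma$ be the vector whose $i$-th entry is the marginal gain of $i$ given its predecessors in $\sigma$. The Lovász extension $f_L$ has gradient $y_F^\sigma$ wherever $x_{\sigma(1)}>\dots>x_{\sigma(d)}$. Hence $\mathbf 1_X$ is *Clarke stationary* for $f_L$ on $[0,1]^d$ exactly when there is a vector $y$ with

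$$y\in\operatorname{conv}\{y_F^\sigma:\ X\text{ is a prefix of }\sigma\},\qquad y_i\le0\ \ (i\in X),\qquad y_i\ge0\ \ (i\notin X). \tag{6}$$

This implies DC criticality for every decomposition of $F$ into submodular functions $G$ and $H$. Indeed, the same convex weights give subgradients $y_G$ and $y_H$ of their Lovász extensions at $\mathbf 1_X$, and $y_H-y_G=-y$ lies in the normal cone of the cube.

**Theorem 6.1.** *Let $F$ be an arbitrary set function whose values are rationals of encoding length at most a given $b$, and let $X_0\subseteq V$. A deterministic algorithm finds, in $\mathrm{poly}(d,b)$ time and queries, a set $X$ with $F(X)\le F(X_0)$ and a convex combination satisfying (6).*

*Proof sketch.* On an interval of the Boolean lattice, the ellipsoid method finds either a better set or a certificate with the required signs. Certificates on consecutive intervals concatenate. This lets us arrange the search in two nested loops, in which one set only grows and the other only shrinks. See Appendix D. ∎

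Condition (6) does not imply optimality under single-element changes. The theorem is therefore consistent with the PLS-completeness of local minimization (Iyer & Bilmes, 2012).

## 7. Conclusion

For every local class, templates determine which guarantees are achievable for DS minimization, and a surrogate gradient method attains all of them. The optimal guarantee is described by a variational problem, which we solved explicitly for two curvatures. The algorithm is not practical as stated, and we report no experiments. It remains open whether its running time, like its query count, can be made polynomial in $1/\epsilon$.

## A. Proofs of Section 3

We use the coordinates

$$z_a=\pi_au_a+(1-\pi_a)v_a,\qquad w_a=u_a-v_a,\qquad \bar z=\frac1k\sum_az_a.$$

Then $u_a=z_a+(1-\pi_a)w_a$ and $v_a=z_a-\pi_aw_a$. So $e_a^\varphi(z)$ is the derivative of $\varphi$ with respect to $w_a$ at $w=0$, with $z$ held fixed.

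### A.1. Auxiliary lemmas

**Lemma A.1.** *The multilinear extension of an instance in $\mathcal C$ is admissible. Admissibility is preserved by convex combinations, and by composition with linear maps that have non-negative entries and row sums equal to $1$.*

*Proof.* A derivative of $\bar{\mathbf G}$ in $r$ distinct variables is an average of differences of order $r$. Repeated second derivatives vanish. After a linear substitution with non-negative entries, each derivative of order $r\ge1$ is a non-negative combination of derivatives of order $r$. The substitution maps the cube into the cube, fixes the origin, and preserves affine components. Finally, all the defining conditions are convex. ∎

**Lemma A.2.** *Let $P$ be a real polynomial of total degree at most $d$ in at most $2k$ variables, and let $S$ be the maximum of $|P|$ on the unit cube.*

*a) Each derivative of $P$ of order $r$ is bounded in absolute value by $B^rS$ on the cube.*

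*b) The values of $P$ at a point of the cube and at a nearest grid point differ by at most $kBS/M$.*

*c) $S$ is at most twice the maximum of $|P|$ on the grid.*

*Proof.* A. A. Markov's inequality states that a univariate polynomial $Q$ of degree at most $d$ satisfies $\max_{[0,1]}|Q'|\le2d^2\max_{[0,1]}|Q|$. Repeated application gives (a). Rounding moves each coordinate by at most $1/(2M)$, which gives (b). Since $kB/M\le1/2$, (c) follows. ∎

Fix $\mathbf G\in\mathcal C$ and $O\subseteq V$. Fix also a target $\tau$ in the grid of Algorithm 1 with $|\tau-\mathbf G(O)|\le1/k$.

**Lemma A.3.** *The set $\mathcal K_\tau$ is non-empty and $\nu(\tau)\ge-2$. For every $p\in[0,1]^d$,*

$$\sum_z\mu_z\,\mathbb E\,F(R(x_p(z)))\le\nu(\tau)+\langle\Phi(p),\mathbf 1_O-p\rangle. \tag{7}$$

*Proof.* Put $q_i=a(i)-kp_i$. By the choice of labels,

$$q_i\in[0,1]\qquad\text{and}\qquad \frac{kp_i+q_i}{k+1}=\pi_{a(i)}. \tag{8}$$

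For $s\in[0,1]^d$, define the linear map

$$x^s(u,v)_i=s_iu_{a(i)}+(1-s_i)v_{a(i)}=z_{a(i)}+(s_i-\pi_{a(i)})\,w_{a(i)},$$

and set

$$\varphi(u,v)=\frac k{k+1}\,\bar{\mathbf G}\big(x^{\mathbf 1_O}(u,v)\big)+\frac1{k+1}\,\bar{\mathbf G}\big(x^q(u,v)\big).$$

This polynomial has degree at most $d$, and it is admissible by Lemma A.1. Its value at $(\mathbf 1,0)$ is $(k\mathbf G(O)+\bar{\mathbf G}(q))/(k+1)$, which is within $2/k$ of $\mathbf G(O)$. Hence $\varphi\in\mathcal K_\tau$.

On the diagonal, both substitutions equal $x_p(z)$, so $\varphi^\circ(z)=\bar{\mathbf G}(x_p(z))$. Differentiating in $w_a$ and using (8) gives

$$\begin{aligned}
e_a^\varphi(z)&=\sum_{i:\,a(i)=a}\Big(\frac{k(\mathbf 1_O)_i+q_i}{k+1}-\pi_a\Big)\,\partial_i\bar{\mathbf G}(x_p(z))\\
&=\frac k{k+1}\sum_{i:\,a(i)=a}\big((\mathbf 1_O)_i-p_i\big)\,\partial_i\bar{\mathbf G}(x_p(z)).
\end{aligned}$$

The inequality $\mathcal L(\varphi;\mu,c)\le\nu(\tau)$ is now exactly (7).

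Finally, the choice $p=\mathbf 1_O$ gives a member of $\mathcal K_\tau$ with zero imbalance. Its components lie in $[-1,1]$, so $\nu(\tau)\ge-2$. ∎

**Lemma A.4.** *There is a template $\varphi^*$ with $|\operatorname{hid}(\varphi^*)-\tau|\le6/k$ and $\operatorname{vis}(\varphi^*)\ge\nu(\tau)-5/k$.*

*Proof.* Let $\varphi$ be a maximizer on the left of (4). Evaluating the inner minimum gives

$$\nu(\tau)=\min_{z\in\Gamma^k}\big(\varphi_1^\circ(z)-\varphi_2^\circ(z)\big)-\Lambda\max_{z\in\Gamma^k,\,a}|e_a^\varphi(z)|. \tag{9}$$

The first term is at most $2$, and $\nu(\tau)\ge-2$. So the imbalance is at most $4/\Lambda=\eta$ on the grid. By Lemma A.2(c), $|e_a^\varphi|\le2\eta$ and $|\varphi|\le2$ everywhere.

By Lemma A.2(a,b), rounding to the grid changes any derivative of $\varphi$ of order at most two by at most $2kB^3/M\le\eta$. Therefore $\varphi$ is $\eta$-admissible. Together with (9), this also gives

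$$\varphi_1^\circ(z)-\varphi_2^\circ(z)\ge\nu(\tau)-2\eta\qquad\text{for all }z\in[0,1]^k. \tag{10}$$

We first remove the imbalance. Let $E(u,v)=\sum_aw_a\,e_a^\varphi(z)$. This polynomial has degree at most $d$, vanishes on the diagonal, and satisfies $|E|\le2k\eta$. Its components in $I_{\rm mod}$ are linear. By Lemma A.2(a), its derivatives of order at most two are bounded by $2kB^2\eta$. Hence $\varphi-E$ has zero imbalance and is $\eta'$-admissible, where

$$\eta'=3kB^2\eta=\frac\delta{4k^5}.$$

We next restore the inequalities. Each coefficient of $\bar z$, as a linear function of $(u,v)$, is at least $1/(k(k+1))\ge1/(2k^2)$. By (2), the map $\psi(\bar z)$ satisfies every inequality of admissibility with slack at least $\delta/(4k^4)$. It also satisfies the equality conditions and has zero imbalance. Thus

$$\varphi^*=\Big(1-\frac1k\Big)(\varphi-E)+\frac1k\,\psi(\bar z)$$

is a template.

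At the grid point $(\mathbf 1,0)$ we have $|\varphi|\le1$, so $|\varphi^*-\varphi|\le2k\eta+2/k\le3/k$ there. This proves the bound on the hidden value. By (10) and $\nu(\tau)\le2$,

$$\operatorname{vis}(\varphi^*)\ge\Big(1-\frac1k\Big)(\nu(\tau)-2\eta)-\frac2k\ge\nu(\tau)-\frac5k.\qquad∎$$

### A.2. Proof of Theorem 3.1

Let $p^0,\dots,p^T$ be the iterates for the target $\tau$. Projection onto the cube does not increase the distance to $\mathbf 1_O$, so

$$\|p^{t+1}-\mathbf 1_O\|^2\le\|p^t-\mathbf 1_O\|^2-2\gamma\langle\hat\Phi(p^t),\mathbf 1_O-p^t\rangle+4\gamma^2\Lambda^2d.$$

Taking expectations and summing over $t$ gives

$$\frac1T\sum_{t<T}\mathbb E\,\langle\Phi(p^t),\mathbf 1_O-p^t\rangle\le\frac d{2\gamma T}+2\gamma\Lambda^2d\le\frac1k.$$

The output is no worse than the average of the sets recorded for $\tau$. By (7), $\mathbb EF(\hat X)\le\nu(\tau)+1/k$. The template of Lemma A.4 therefore has both required properties. ∎

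## B. Proofs of Section 4

We prove Theorem 4.1, using the coordinates $z,w$ for the vector $\pi$ of the given template.

**Smoothing.** Let $Q(u,v)=\varphi(u,v)-\varphi^\circ(z)$. Zero imbalance means that $Q$ and all its first derivatives vanish on the diagonal. By Taylor's theorem,

$$|Q|=O(\|w\|^2)\qquad\text{and}\qquad|\partial Q|=O(\|w\|)\quad\text{for every first derivative }\partial.$$

Constants here depend only on the template. The components of $Q$ in $I_{\rm mod}$ vanish identically.

Fix a smooth function $\Theta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. For $\lambda\in(0,1)$, put $\theta(w)=\Theta(\lambda\ln\|w\|)$, with $\theta(0)=0$. The first derivatives of $\theta$ are $O(\lambda/\|w\|)$, and its second derivatives are $O(\lambda/\|w\|^2)$. Define

$$\varphi^\lambda=\varphi^\circ(z)+\theta(w)\,Q(u,v).$$

By the product rule, every derivative $\partial$ of order at most two satisfies

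$$\partial\varphi^\lambda=(1-\theta)\,\partial[\varphi^\circ(z)]+\theta\,\partial\varphi+O(\lambda),$$

uniformly on the cube. Both $\varphi$ and $(u,v)\mapsto\varphi^\circ(z)$ are admissible, the latter by Lemma A.1. Hence $\varphi^\lambda$ is $O(\lambda)$-admissible.

The map $\psi(\bar z)$ satisfies all the inequalities with a fixed positive slack. So for small enough $\lambda$, the map

$$\chi=(1-\epsilon/4)\,\varphi^\lambda+(\epsilon/4)\,\psi(\bar z)$$

is admissible. It has three further properties.

- At $(\mathbf 1,0)$ we have $\theta=1$, so $|\chi(\mathbf 1,0)-\operatorname{hid}(\varphi)|\le\epsilon$.
- On the diagonal, $\chi_1^\circ-\chi_2^\circ\ge\operatorname{vis}(\varphi)-\epsilon$.
- Whenever $\|w\|\le e^{-1/\lambda}$, we have $\chi(u,v)=\chi^\circ(z)$.

**The instances.** Take $N$ such that every $\pi_aN$ is an integer. Let $V$ consist of blocks $V_1,\dots,V_k$ of size $N$. Choose independent uniform subsets $O_a\subseteq V_a$ of size $\pi_aN$, and let $O$ be their union. Define $\mathbf G(X)=\chi(u(X),v(X))$, where

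$$u_a(X)=\frac{|X\cap O_a|}{\pi_aN},\qquad v_a(X)=\frac{|X\cap(V_a\setminus O_a)|}{(1-\pi_a)N}.$$

A difference of $\mathbf G$ of order $r\in\{1,2\}$ is the integral of a derivative of $\chi$ of order $r$ against a positive measure. Thus $\mathbf G\in\mathcal C$. Since $\mathbf G(O)=\chi(\mathbf 1,0)$, part (a) holds.

**Indistinguishability.** For a fixed $X$, the number $z_a(X)=|X\cap V_a|/N$ does not depend on $O$. Moreover, $\mathbb Eu_a(X)=z_a(X)$ and $w_a=(u_a-z_a)/(1-\pi_a)$. Hoeffding's inequality for sampling without replacement gives

$$\Pr\big[|u_a(X)-z_a(X)|>t\big]\le2e^{-2t^2\pi_aN}.$$

Hence, for some $b'>0$ independent of $X$ and $N$,

$$\Pr\big[\mathbf G(X)\ne\chi^\circ(z(X))\big]\le2ke^{-b'N}.$$

Fix the random bits of an algorithm, and run it on the oracle $X\mapsto\chi^\circ(z(X))$. Its queries and its output do not depend on $O$. Take $b=b'/(3k)$ and $N$ large. By a union bound, with probability at least $1-e^{-bd}$ the function $\mathbf G$ agrees with this oracle on all these sets. On that event, the run on $\mathbf G$ is identical, and its output has value at least $\operatorname{vis}(\varphi)-\epsilon$. Averaging over the random bits proves (b). ∎

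## C. Proofs of Section 5

The guarantees in this section are homogeneous. We may therefore construct templates without the bounds $-1\le\varphi_j\le1$, and then multiply all components by a small positive constant.

### C.1. Proof of Corollary 5.1

We first record the template versions of two standard facts, those behind threshold rounding and the continuous greedy algorithm.

**Lemma C.1.** *Let $f(u,v)$ be a real $C^2$ function with $f(0,0)=0$, non-positive second partial derivatives, and zero imbalance.*

*a) $\int_0^1f^\circ(\mathbf 1_{\{a:\,\pi_a\ge\theta\}})\,d\theta\le f(\mathbf 1,0)$.*

*b) If $f$ is non-decreasing, then $f^\circ(t\pi)\ge(1-e^{-t})f(\mathbf 1,0)$ for $t\in[0,1]$.*

*Proof.* For (a), move $z$ from $0$ to $\mathbf 1$ by raising its coordinates one at a time, in order of decreasing $\pi_a$. Along this path,

$$f(\mathbf 1,0)=\int\sum_a\partial_{u_a}f(z,0)\,dz_a\ge\int\sum_a\partial_{u_a}f(z,z)\,dz_a=\sum_a\pi_a\int\partial_af^\circ(z)\,dz_a.$$

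Summation by parts turns the last expression into the integral in (a).

For (b), monotonicity and concavity in non-negative directions give

$$f(\mathbf 1,0)\le f(\mathbf 1,z)\le f^\circ(z)+\sum_a(1-z_a)\,\partial_{u_a}f(z,z)\le f^\circ(z)+\langle\pi,\nabla f^\circ(z)\rangle.$$

Put $z=t\pi$ and integrate the resulting differential inequality. ∎

**Sufficiency.** Let $(g,h,\ell_G,\ell_H)$ be a template for the class defined by (3). Write $o=(\mathbf 1,0)$. A linear component $\ell$ with zero imbalance satisfies $\ell(o)=\ell^\circ(\pi)$.

Fix $t\in[0,1-c_G]$ and put $s=1-t/(1-c_G)$. Then $s\ge0$ and $s+t\le1$. Draw $\theta$ uniformly from $[0,1]$ and set

$$Y_a=\mathbf 1[\theta\le s\pi_a],\qquad Z_a=Y_a+(1-Y_a)\frac{t\pi_a}{1-s\pi_a}.$$

We have $t\pi\le Z\le\mathbf 1$, $\ \mathbb E(Z-Y)=t\pi$ and $\mathbb EZ=(s+t)\pi$. By (3) and Lemma C.1(a),

$$\mathbb Eg^\circ(Z)\le\mathbb Eg^\circ(Y)+t\,\ell_G(o)\le s\,g(o)+\frac t{1-c_G}\,g(o)=g(o).$$

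The function $h-(1-c_H)\ell_H$ satisfies the hypotheses of Lemma C.1(b). Therefore

$$\begin{aligned}
\mathbb Eh^\circ(Z)&\ge(1-e^{-t})\big(h(o)-(1-c_H)\ell_H(o)\big)+(1-c_H)(s+t)\,\ell_H(o)\\
&\ge\big[c_H(1-e^{-t})+(1-c_H)(s+t)\big]\,h(o).
\end{aligned}$$

The second step uses $s+t\ge1-e^{-t}$ and $\ell_H(o)\ge h(o)$. The last bracket is the one in (5). Optimizing over $t$ shows that the visible value is at most $g(o)-\alpha^\star h(o)$. Theorem 4.2 now gives achievability.

**Necessity.** Put

$$y_0=\frac{c_G(1-c_H)}{(1-c_G)c_H},\qquad y=\max\{y_0,e^{c_G-1}\},\qquad \kappa=1-c_H+c_Hy.$$

Since $y\ge y_0$, the number $\Delta=(1-c_G)\kappa-(1-c_H)$ is non-negative.

For an integer $n\ge2$, take $k=1$ and $\pi=1/n$, and define

$$\begin{aligned}
\ell_H&=u+(n-1)v,& h&=(1-c_H)\ell_H+c_H\big(1-(1-u)(1-v)^{n-1}\big),\\
\ell_G&=\kappa\,\ell_H,& g&=\omega(u)+(n-1)\,\omega(v),
\end{aligned}$$

where $\omega(x)=(1-c_G)\kappa x+c_G\kappa(1-e^{-\sqrt n\,x})/\sqrt n$. These functions vanish at the origin, have non-positive second partial derivatives, and satisfy the derivative form of (3). On the diagonal, each satisfies $\partial_v=(n-1)\partial_u$. They therefore form a template after scaling. Also $h(o)=1$, and $g(o)\to(1-c_G)\kappa$ as $n\to\infty$.

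At $z=t/n$,

$$h^\circ-g^\circ=c_H\big(1-(1-t/n)^n\big)-\Delta t-c_G\kappa\sqrt n\,\big(1-e^{-t/\sqrt n}\big).$$

For large $n$, this is negative whenever $t\ge2/(c_G\kappa)$. On bounded intervals, it converges uniformly to $c_H(1-e^{-t}-yt)$. By Theorem 4.2, every achievable $\alpha$ satisfies

$$\alpha\le(1-c_G)\kappa+c_H\max_{t\ge0}\,(1-e^{-t}-yt). \tag{11}$$

The maximum is attained at $t^*=\max\{0,-\ln y\}$, which lies in $[0,1-c_G]$. If $y=y_0$, then $(1-c_G)\kappa=1-c_H$. Otherwise $t^*=1-c_G$. In either case, substitution shows that the right side of (11) equals the bracket in (5) at $t^*$. Hence $\alpha\le\alpha^\star$. ∎

### C.2. Proof of Corollary 5.2

The class is strictly feasible, with $\psi(t)=(0,\,1/2-t^2/4)$. Take $n=2^L$, $k=2$ and $\pi=(1/n,1-1/n)$. Define $g=4n(z_1-z_2)$ and

$$h=\sum_{r\in\{1,2,4,\dots,n\}}\Big[\big(1-(1-u_1)(1-v_1)^{r-1}\big)\big(1-v_2u_2^{r-1}\big)+\Big(\frac nr-1\Big)\big(1-(1-v_1)^r\big)\big(1-u_2^r\big)\Big].$$

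In each product, both factors are non-negative and have non-positive second partial derivatives. The first factor is non-decreasing in $(u_1,v_1)$, and the second is non-increasing in $(u_2,v_2)$. So $h$ is non-negative, and all its second partial derivatives are non-positive.

On the diagonal,

$$h^\circ(z)=\sum_r\frac nr\big(1-(1-z_1)^r\big)(1-z_2^r).$$

Differentiation gives $\partial_{u_1}h=\partial_1h^\circ/n$ and $\partial_{v_2}h=\partial_2h^\circ/n$ there. Hence the imbalance vanishes, and $(g,h)$ is a template after scaling. Its hidden value is $(8-4n,\,L+1)$.

Put $s=z_1+1-z_2$. Summing two geometric series gives

$$h^\circ(z)\le n\sum_r\min\{rs^2,1/r\}\le4ns=g^\circ(z)+4n.$$

The visible value is therefore at least $-4n$. Theorem 4.2 gives $-4n\le\beta(8-4n)-\alpha(L+1)$, which implies the claim. ∎

## D. Proofs of Section 6

Let $S\subseteq T$. An ordering $\sigma$ of $T\setminus S$ defines a vector $y^\sigma\in\mathbb R^{T\setminus S}$, whose entries are the marginal gains of $F$ as the elements are added to $S$ in that order. Call the interval $[S,T]$ *ascending* if some convex combination of these vectors is non-negative. Call it *descending* if some convex combination is non-positive. The interval $[S,S]$ is both.

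The entries of each $y^\sigma$ sum to $F(T)-F(S)$. So $F(S)\le F(T)$ for an ascending interval, and $F(S)\ge F(T)$ for a descending one.

If $[S,T]$ and $[T,U]$ are both ascending, or both descending, then so is $[S,U]$. Indeed, we can couple the two distributions over orderings and concatenate the orderings. Coupling through a common uniform variable keeps the support size at most the sum of the two support sizes.

By the same concatenation, (6) holds whenever $[\emptyset,X]$ is descending and $[X,V]$ is ascending.

The next lemma is an algorithmic form of the separation argument of Derks (1992). It uses the ellipsoid method in the manner of Papadimitriou & Roughgarden (2008).

**Lemma D.1.** *Given $S\subseteq T$, each of the following can be done in $\mathrm{poly}(d,b)$ time.*

*a) Certify that $[S,T]$ is ascending, or find $Y$ with $S\subsetneq Y\subseteq T$ and $F(Y)<F(S)$.*

*b) Certify that $[S,T]$ is descending, or find $Y$ with $S\subseteq Y\subsetneq T$ and $F(Y)<F(T)$.*

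*Proof.* Assume $S\ne T$, and consider the polyhedron

$$P=\{x\in\mathbb R^{T\setminus S}:\ x\ge0,\ \langle y^\sigma,x\rangle\le-1\text{ for all }\sigma\}.$$

Its inequalities have encoding length $\mathrm{poly}(d,b)$. Given such a bound and a separation oracle, the ellipsoid method finds a point of the polyhedron, or declares it empty, in polynomial time (Grötschel et al., 1988, Chapter 6).

We answer a separation query $x$ as follows. If $x$ has a negative coordinate, return the corresponding constraint. Otherwise, let $\sigma$ sort $x$ in decreasing order, and evaluate $F$ along the resulting chain from $S$ to $T$. If some set on this chain has value below $F(S)$, stop and return it. If none does, summation by parts gives $\langle y^\sigma,x\rangle\ge0$, and we return the violated constraint for $\sigma$.

If the method outputs a point of $P$, the same procedure applied to that point must find a better set. If it declares $P$ empty, then the polynomially many returned constraints are already infeasible, because the same run is valid for the polyhedron they define. By Farkas' lemma, a convex combination of the returned vectors $y^\sigma$ is then non-negative, and linear programming finds it. This proves (a).

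Part (b) follows by applying (a) to the function $W\mapsto F(T\setminus W)$ on the interval $[\emptyset,T\setminus S]$. ∎

**Proof of Theorem 6.1.** Define a procedure $\mathrm{Split}(S,T)$ that starts with $X=S$ and repeats the following steps.

1. Apply Lemma D.1(a) to $[X,T]$. If the interval is certified ascending, return $X$. Otherwise obtain $Y\supsetneq X$ with $F(Y)<F(X)$.
2. Apply Lemma D.1(b) to $[X,Y]$. As long as it returns a set, replace $Y$ by that set and apply it again.
3. Once $[X,Y]$ is certified descending, set $X\leftarrow Y$.

In step 2, the set $Y$ strictly shrinks and $F(Y)<F(X)$ remains true. So $Y$ never equals $X$, and the step ends after at most $d$ calls. Step 3 therefore strictly enlarges $X$, and it occurs at most $d$ times. By concatenation, $[S,X]$ is always descending. Thus, after $O(d^2)$ calls to Lemma D.1, the procedure returns a set $X$ with certificates that $[S,X]$ is descending and $[X,T]$ is ascending.

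Now compute $X_1=\mathrm{Split}(X_0,V)$ and then $X=\mathrm{Split}(\emptyset,X_1)$. The interval $[\emptyset,X]$ is descending. The intervals $[X,X_1]$ and $[X_1,V]$ are ascending, so $[X,V]$ is ascending. Hence $X$ satisfies (6). Finally, $[X,X_1]$ is ascending and $[X_0,X_1]$ is descending, so $F(X)\le F(X_1)\le F(X_0)$. ∎
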